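# Identification of a Classical Risk Process from Its Utility-Optimal Dividend Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the rule that maximizes the expected discounted utility of dividends determines the underlying Cramér–Lundberg process, when the preferences are known and the rule is observed only for large reserves. For unbounded strictly concave utilities whose derivative vanishes at infinity, it does so among claim distributions with finite moments of all orders. For the power utility with exponent $\alpha\in(0,1)$, and for the logarithmic utility ($\alpha=0$), two companies with the same rule can have different tail indices only if the smaller index is one of $1+\alpha,2+\alpha,\dots$. For these utilities, every company with exponential claims shares its rule with heavy-tailed companies of each of these indices. For the index $1+\alpha$, the two rules can agree at every level of reserves.

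## 1. Introduction

De Finetti [9] proposed to value an insurance company by the dividends it can pay before ruin. Gerber [12] solved the resulting control problem for the Cramér–Lundberg process
$$R_t=x+\mu t-\sum_{k=1}^{N_t}Y_k. \tag{1}$$
Here $x\ge0$ is the initial reserve, $\mu$ is the premium rate, and $N$ is a Poisson process of intensity $\lambda>0$. The claims $Y_k$ are positive, i.i.d. and independent of $N$. They have an absolutely continuous distribution function $F$, and $\lambda\mathbb EY_1<\mu$. We call the triple $(\mu,\lambda,F)$ a *company*.

A strategy is a nonnegative, progressively measurable dividend rate $(d_t)$. It leaves the reserve $X_t=R_t-\int_0^td_s\,ds$, and payments stop at the ruin time $\tau=\inf\{t:X_t<0\}$. Only a claim is allowed to cause ruin. Given a discount rate $\beta>0$ and a utility function $U$, the value function is
$$v(x)=\sup_{(d_t)}\mathbb E_x\int_0^\tau e^{-\beta t}U(d_t)\,dt. \tag{2}$$

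Hubalek and Schachermayer [17] studied this criterion for Brownian motion, and Baran and Palmowski [4] studied it for (1) with bounded rates. Baran, Constantinescu and Palmowski [3] considered exponential claims and the utilities
$$U(d)=\frac{d^\alpha}{\alpha}\quad(0<\alpha<1),\qquad U(d)=\ln(1+d). \tag{3}$$
We assign the exponent $\alpha=0$ to the second one. For rational $\alpha$, they found that the optimal dividend rate $c^*$ satisfies
$$c^*(x)\sim\frac{\beta x}{1-\alpha},\qquad x\to\infty. \tag{4}$$

One motivation given in [3] is that the dividends of a company with large reserves may signal its prospects. However, none of $\mu$, $\lambda$ and $F$ appears in (4). This leads to our question: *if $U$ and $\beta$ are known, does the exact function $c^*(x)$, for large $x$, determine the company?* The question concerns the dividend rule, not an observed path of the reserve. Unlike the signalling theory of [5], it involves no strategic behaviour.

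The answer is yes among claims with finite moments of all orders, even when the moments do not determine the distribution (Theorem 1). Without this restriction the answer is no. For the utilities (3), a company can share its rule with one of larger tail index only if its own index belongs to $\{1+\alpha,2+\alpha,\dots\}$ (Theorem 2). When the lighter-tailed company has exponential claims, all these indices occur. There is even a company with infinite claim variance whose value function and dividend rule are those of the exponential company on the whole half-line (Theorem 3).

Inverse problems for optimal consumption usually aim at recovering the utility; see He and Huang [14] and Cox, Hobson and Obłój [8]. The latter also discuss recovering the parameters of a Black–Scholes market. Ekström and Hobson [10] recover a diffusion from the values of optimal stopping problems, and Hubalek and Kyprianou [16] construct Lévy processes by working backwards from their scale functions. We know of no earlier result on recovering a claim distribution from the solution of (2).

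Section 2 collects the facts we need about the Hamilton–Jacobi–Bellman (HJB) equation. Section 3 states the results, and Section 4 applies them to the numerical example of [3]. The theorems are proved in the appendices.

## 2. Hamilton–Jacobi–Bellman Equation

Throughout, $U$ is continuous, increasing and strictly concave on $[0,\infty)$, and continuously differentiable on $(0,\infty)$. We assume $U(0)=0$, $U(\infty)=\infty$ and $U'(\infty)=0$. For $p>0$ put
$$H(p)=\max_{d\ge0}\{U(d)-pd\},\qquad G(p)=\mu p+H(p),$$
and let $I(p)$ be the maximizer. Then $G'=\mu-I$. The function $G$ decreases strictly from $\infty$ to $U(\mu)$ on $(0,U'(\mu)]$ and increases strictly afterwards.

Let $\Lambda=\lambda(1-F)$. For a locally Lipschitz function $u$ on $[0,\infty)$, write $du=u(0)\delta_0+u'(x)\,dx$ and
$$\mathcal Su(x)=(\beta+\lambda)u(x)-\lambda\int_0^xu(x-y)\,dF(y)=\beta u(x)+(\Lambda*du)(x).$$
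The first expression gives a maximum principle:
$$\mathcal Su(x)>0\quad\text{if $u$ has a positive global maximum at }x. \tag{5}$$

The function $v$ is nondecreasing. Paying at rate $\mu+x$ until time $1$ or the first claim shows that $v>0$ and $v(\infty)=\infty$. The bounds $U(d)\le H(p)+pd$ and $\int_0^td_s\,ds\le x+\mu t$ give $v(x)\le px+G(p)/\beta$ for every $p>0$, so $v(x)=o(x)$. Paying nothing for a time $h$ gives $v(x)\ge e^{-(\beta+\lambda)h}v(x+\mu h)$, so $v$ is locally Lipschitz.

We use the standard dynamic programming principle at the earlier of $h$ and the first claim time (see [2, 4, 18]):
$$v(x)=\sup\Big\{\int_0^he^{-(\beta+\lambda)t}\Big[U(d_t)+\lambda\int_0^{x_t}v(x_t-y)\,dF(y)\Big]dt+e^{-(\beta+\lambda)h}v(x_h)\Big\}. \tag{6}$$
The supremum is over deterministic rates for which $x_t=x+\mu t-\int_0^td_s\,ds$ stays nonnegative.

Call $p$ a *supergradient* of $v$ at $x$ if $v(y)\le v(x)+p(y-x)+o(|y-x|)$ as $y\to x$ in $[0,\infty)$. A *subgradient* is defined by the reverse inequality. The next lemma is the usual viscosity property. We prove it because the rates are unbounded.

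**Lemma 1.**

(i) *If $p$ is a subgradient at $x$, then $U(d)+(\mu-d)p\le\mathcal Sv(x)$ for all $d\ge0$ when $x>0$, and for all $d\in[0,\mu]$ when $x=0$.*

(ii) *If $p>0$ is a supergradient at $x\ge0$, then $G(p)\ge\mathcal Sv(x)$.*

*Proof.* For (i), use the constant rate $d$ in (6) and let $h\downarrow0$.

For (ii), since $p>0$ and $v$ is monotone, there is $\eta>0$ such that $v(x)-v(y)\ge2\eta(x-y)$ for $0\le y\le x$. Take an $h^2$-optimal rate in (6). The bound $U(d)\le H(\eta)+\eta d$ gives
$$v(x)-v(x_h)\le\eta(x-x_h)+O(h).$$
Hence $x-x_h\le O(h)$. It follows that $\int_0^hd_t\,dt=O(h)$ and $\sup_{t\le h}|x_t-x|=O(h)$. Now insert the supergradient inequality and $U(d)\le H(p)+pd$ in (6). This gives $0\le h\,(G(p)-\mathcal Sv(x))+o(h)$. ∎

At every $x>0$ where $v$ is differentiable, (i) forces $v'(x)>0$, and we obtain the HJB equation
$$G(v'(x))=\mathcal Sv(x). \tag{7}$$
As in [3], the *optimal dividend rate* is the maximizer in this equation, $c^*(x)=I(v'(x))$.

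**Corollary 1.** *Let $u\in C^1[0,\infty)$ satisfy $u'>0$, $G(u')=\mathcal Su$, $u'(0)\ge U'(\mu)$, and $u(x)\sim v(x)$ as $x\to\infty$. Then $u=v$.*

*Proof.* Let $\theta>1$, so that $v-\theta u\to-\infty$. If this function has a positive maximum, then at the maximum point (5), Lemma 1(ii) and $U\ge0$ give
$$\theta G(u')<\mathcal Sv\le G(\theta u')\le\theta G(u'),$$
which is impossible.

Now let $0<\theta<1$, and suppose that $\theta u-v$ has a positive maximum at $x$. Put $d=I(u'(x))$, and note that $d\le\mu$ if $x=0$. Lemma 1(i) and (5) give, at $x$,
$$\theta G(u')\le U(d)+(\mu-d)\theta u'\le\mathcal Sv<\theta G(u'),$$
which is again impossible. Let $\theta\to1$ in both cases. ∎

For exponential claims and rational $\alpha$, formula (8) below is due to [3]. We need it for every company.

**Lemma 2.** *For large $x$ the function $v$ is $C^1$. As $x\to\infty$, we have $v'\to0$ and $H(v')-\beta v\to0$. For the utilities (3),*
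$$v'(x)\sim Kx^{\alpha-1},\qquad K=\Big(\frac{1-\alpha}{\beta}\Big)^{1-\alpha}. \tag{8}$$

*Proof.* We have $\mathcal Sv\ge\beta v\to\infty$. By Lemma 1(ii), the function $v(x)-U'(\mu)x$ has no local maximum on the half-line where $\beta v>U(\mu)$. It tends to $-\infty$, so it is nonincreasing there.

Therefore $v'=g(\mathcal Sv)$ almost everywhere on this half-line, where $g$ is the inverse of the decreasing branch of $G$. The right side is continuous and tends to zero. Since $\Lambda$ is integrable, dominated convergence gives $\Lambda*dv\to0$. Then (7) yields $H(v')-\beta v\to0$.

For the power utility, $H(p)=\frac{1-\alpha}{\alpha}p^{-\alpha/(1-\alpha)}$, so $(v^{1/\alpha})'\to(K/\alpha)^{1/\alpha}$. For the logarithmic utility, $H(p)=p-1-\ln p$ for $p\le1$, so $(e^{\beta v})'\to\beta/e$. Each limit implies (8). ∎

## 3. Identification from Large Reserves

Fix $U$ and $\beta$. We call two companies *equivalent* if $c_1^*(x)=c_2^*(x)$ for all sufficiently large $x$. In that case $v_1'=v_2'$ for large $x$. Since $H(v_i')-\beta v_i\to0$, two companies are equivalent exactly when their value functions agree for all large $x$.

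### 3.1. Light-Tailed Claims and General Utility Function

**Theorem 1.** *Let $U$ satisfy the assumptions of Section 2.*

(a) *Two equivalent companies whose claims have finite moments of all orders have the same $\mu$, $\lambda$ and $F$.*

(b) *Suppose that two companies have the same value function on all of $[0,\infty)$. If their premium rates agree, or if both claim distributions have finite variance, then the companies are identical.*

**Remark 1.** Part (a) gives more than equality of moments. For example, it separates lognormal claims from the distributions with the same moments found by Heyde [15].

Theorem 1 is proved in Appendix A.

### 3.2. General Claims and Power or Logarithmic Utility Function

The *tail index* of a company is $\gamma=\sup\{r:\int y^r\,dF(y)<\infty\}\in[1,\infty]$.

**Theorem 2.** *Let $U$ be one of the utilities (3), and let two equivalent companies have tail indices $\gamma_2<\gamma_1\le\infty$. Then $\gamma_2=j+\alpha$ for an integer $j\ge1$. For some $C>0$, as $x\to\infty$,*
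$$1-F_2(x)\sim Cx^{-j-\alpha}\quad\text{if }\alpha>0,\qquad\int_x^\infty y^j\,dF_2(y)\sim\frac{C}{\ln x}\quad\text{if }\alpha=0.$$
*Moreover, the first $j$ cumulants of $R_t-R_0$ are the same for the two companies.*

Theorem 2 is proved in Appendix B.

### 3.3. Exponential Claims and Power or Logarithmic Utility Function

Every exception allowed by Theorem 2 occurs. Put
$$\ell(x)=1,\quad\kappa=\frac{\alpha\sin\pi\alpha}{\pi K}\quad\text{if }\alpha>0;\qquad\ell(x)=\frac1{\ln^2(e+x)},\quad\kappa=\beta\quad\text{if }\alpha=0.$$

**Theorem 3.** *Let $U$ be one of the utilities (3), and let $(\mu,\lambda,F)$ be a company with $F(x)=1-e^{-\xi x}$.*

(a) *For every sufficiently small $\delta>0$ there is a company $(\mu+\delta,\tilde\lambda,\tilde F)$ with the same value function and optimal dividend rate on all of $[0,\infty)$. It has the same mean profit $\mu-\lambda/\xi$ per unit time, and*
$$\tilde\lambda=\lambda+\delta\frac{v'(0)}{v(0)},\qquad\tilde\lambda\big(1-\tilde F(x)\big)\sim\delta\kappa\,v(0)\,x^{-1-\alpha}\ell(x).$$

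(b) *For every integer $j\ge1$ and every $x_0>0$ there is a company $(\mu,\lambda,\tilde F)$ with the same value function and optimal dividend rate on $[x_0,\infty)$, such that*
$$1-\tilde F(x)\sim Cx^{-j-\alpha}\ell(x)\quad\text{for some }C>0.$$
*The first $j$ moments of $\tilde F$ equal those of $F$, and $\tilde F$ can be chosen arbitrarily close to $F$ in total variation.*

*For all these companies, $c^*$ is continuous and nondecreasing, and the strategy $d_t=c^*(X_t)$ attains the supremum in (2).*

Theorem 3 is proved in Appendix C. Its last assertion shows that the examples remain valid if, as in [3], only nondecreasing Markov strategies are admitted. The three theorems combine as follows.

**Corollary 2.** *Let $U$ be one of the utilities (3), and fix a company with exponential claims. The tail indices of the other companies equivalent to it are exactly $1+\alpha,2+\alpha,3+\alpha,\dots$.*

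**Remark 2.** The second company in Theorem 3(a) takes on additional risk at a fair premium. Concavity of $v$ makes this risk costly, while limited liability makes it attractive, since no claim can cost more than $v(x)$. The two effects cancel at every $x$. For $\alpha>0$, the index $1+\alpha$ reflects the fact that $x^\alpha$ is a scale function of the spectrally negative $(1+\alpha)$-stable process; see [16].

## 4. Numerical Example

Take the parameters used in [3]: $\alpha=0.5$, $\beta=0.05$, $\mu=0.26$, $\xi=0.4$ and $\lambda=0.1$. The constants in Theorem 3(a) can then be found in closed form.

By Lemma 3 in Appendix C, $v'$ is decreasing and $v'(0)\ge U'(\mu)$. If this inequality were strict, $\mathcal Sv=G(v')$ would decrease near zero. On the other hand, $G(p)/p$ is decreasing, so
$$(\beta+\lambda)v(0)=G(v'(0))\le\frac{U(\mu)}{U'(\mu)}\,v'(0)=0.52\,v'(0).$$
This makes $(\mathcal Sv)'(0)=(\beta+\lambda)v'(0)-\lambda\xi v(0)$ positive. Therefore
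$$v'(0)=U'(\mu)\approx1.9612,\qquad v(0)=\frac{U(\mu)}{\beta+\lambda}\approx6.7987.$$
The approximate search in [3] gave $6.8045$ for $v(0)$.

For small $\delta>0$, the two companies below have identical value functions and dividend rules. The last row refers to the process (1) without dividends. Its second entry uses the Embrechts–Veraverbeke formula [11]: if the integrated claim tail is subexponential, the ruin probability is asymptotic to $(\mu-\lambda\mathbb EY_1)^{-1}\int_x^\infty\Lambda$.

| | Exponential company | Company of Theorem 3(a) |
|---|---|---|
| Premium rate | $0.26$ | $0.26+\delta$ |
| Claim intensity | $0.1$ | $0.1+\frac{15}{52}\delta$ |
| Mean profit per unit time | $0.01$ | $0.01$ |
| Rate of claims above $x$ | $0.1e^{-0.4x}$ | $\sim0.342\,\delta x^{-3/2}$ |
| Claim variance | $6.25$ | $\infty$ |
| Ruin probability | $\frac{25}{26}e^{-x/65}$ | $\sim68.4\,\delta x^{-1/2}$ |

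The constants $0.342$ and $68.4$ are rounded.

## Appendix A. Proof of Theorem 1

A hat denotes the Laplace transform. Put
$$V(s)=s\hat v(s)=v(0)+\widehat{v'}(s),\qquad\Psi(s)=\mu-\hat\Lambda(s).$$
The function $\Psi$ determines the company, because $\mu=\Psi(\infty)$ and $\lambda=\Lambda(0)$. Since $v\to\infty$ and $v(x)=o(x)$,
$$V(s)\to\infty\quad\text{and}\quad sV(s)\to0\qquad\text{as }s\downarrow0. \tag{9}$$
Transforming (7) gives
$$\Psi(s)V(s)=\mu v(0)+\int_0^\infty e^{-sx}\big(\beta v(x)-H(v'(x))\big)\,dx,\qquad s>0. \tag{10}$$

For equivalent companies, $v_1-v_2$ has compact support. Hence $E_0=V_1-V_2$ extends to an entire function. By (10), so does $E_1=\Psi_1V_1-\Psi_2V_2$. We have
$$\Psi_1-\Psi_2=\frac{Z}{V_2},\qquad Z=E_1-\Psi_1E_0. \tag{11}$$

(a) Under the moment assumption, $\Psi_1$, $\Psi_2$ and $Z$ are $C^\infty$ on $[0,\infty)$. Suppose that $Z(s)\sim as^k$ as $s\downarrow0$, for an integer $k\ge0$ and $a\ne0$. By (9) and (11), $\Psi_1-\Psi_2$ is then $o(s^k)$ but not $O(s^{k+1})$. This contradicts Taylor's theorem. So all derivatives of $Z$ vanish at $0$.

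We claim that $Z$ is analytic at $0$. If $E_0\equiv0$, then $Z=E_1$ and the claim is clear. Otherwise $E_1=\Psi_1E_0$ holds as an identity of formal power series. The Taylor series of $\Psi_1$ is therefore that of $E_1/E_0$, and it has a positive radius of convergence. For some $r>0$ this gives
$$\int_0^\infty e^{rx}\Lambda_1(x)\,dx=\sum_{k\ge0}\frac{r^k}{k!}\int_0^\infty x^k\Lambda_1(x)\,dx<\infty.$$
So $\Psi_1$, and hence $Z$, is analytic for $\operatorname{Re}s>-r$. It follows that $Z\equiv0$ and $\Psi_1=\Psi_2$.

(b) In this case (10) gives $\Psi_1-\Psi_2=(\mu_1-\mu_2)v(0)/V$, which settles the case $\mu_1=\mu_2$. If both variances are finite, the left side has a finite right derivative at $0$. By (9), $1/V$ does not. Hence $\mu_1=\mu_2$. ∎

## Appendix B. Proof of Theorem 2

Let $Y>0$ have Laplace transform $\varphi(s)=\mathbb Ee^{-sY}$, and put
$$e_n(t)=(-1)^{n+1}\Big(e^{-t}-\sum_{k=0}^n\frac{(-t)^k}{k!}\Big).$$
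For $t>0$ this function is positive, increasing and at most $\min(t^n,t^{n+1})$. Also $e_n(t)\sim t^{n+1}/(n+1)!$ as $t\downarrow0$. We use three facts about the limit $s\downarrow0$.

1. If $\varphi$ is a polynomial plus $o(s^n)$, then $\mathbb EY^n<\infty$, and up to degree $n$ the polynomial is the Taylor polynomial of $\varphi$. Indeed, suppose $k<n$ and $\mathbb EY^k<\infty$. Then $\mathbb Ee_k(sY)$ is $o(s^k)$, hence $O(s^{k+1})$ by the assumed expansion. Fatou's lemma gives $\mathbb EY^{k+1}<\infty$.

2. For a noninteger $\gamma>1$, call a function *$\gamma$-regular* if it is a polynomial plus $O(s^\gamma)$. If $\mathbb EY^\gamma<\infty$, then $\varphi$ is $\gamma$-regular. Conversely, if $\varphi$ is $\gamma$-regular and $n=\lfloor\gamma\rfloor$, then $e_n(1)\mathbb P(Y>1/s)\le\mathbb Ee_n(sY)=O(s^\gamma)$.

3. (Bingham and Doney [6]; see [7, Theorem 8.1.6].) Suppose that $\mathbb EY^j<\infty$ and $\mathbb Ee_j(sY)\sim s^{j+\alpha}L(1/s)$, with $L$ slowly varying. If $0<\alpha<1$, then $\mathbb P(Y>x)\sim x^{-j-\alpha}L(x)/|\Gamma(1-j-\alpha)|$. If $\alpha=0$, then $\mathbb E[Y^j;Y>x]\sim j!\,L(x)$.

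Choose a noninteger $\gamma\in(\gamma_2,\gamma_1)$. We have $s\Psi_i=\mu_is-\lambda_i+\lambda_i\varphi_i$, so by Fact 2 the function $s\Psi_1$ is $\gamma$-regular and $s\Psi_2$ is not. By (11), $sZ$ is $\gamma$-regular, and
$$s\Psi_2=s\Psi_1-\frac{sZ}{V_2}.$$
Thus $sZ/V_2$ is not $O(s^\gamma)$, and by (9) neither is $sZ$. Since $Z$ is bounded near $0$, we get $sZ\sim as^j$ for some $a\ne0$ and some integer $j$ with $1\le j<\gamma$.

By (8) and the Abelian theorem for Laplace transforms, $V_2(s)$ is asymptotic to a positive multiple of $U(1/s)$. Hence $sZ/V_2\sim a's^j/U(1/s)$ with $a'\ne0$. As this is not $O(s^\gamma)$, we have $j+\alpha<\gamma$. Consequently
$$\lambda_2\varphi_2(s)=P(s)-(a'+o(1))\frac{s^j}{U(1/s)},$$
where $P$ is a polynomial of degree at most $j$.

By Fact 1, $F_2$ has a finite $j$th moment, and $\int e_j(sy)\,dF_2(y)$ is asymptotic to a positive multiple of $s^j/U(1/s)$. Fact 3 gives the stated asymptotics, and these imply $\gamma_2=j+\alpha$. Finally, $ts\Psi_i(s)=\ln\mathbb Ee^{s(R_t-R_0)}$ for company $i$, and $s\Psi_1-s\Psi_2=o(s^j)$. So the first $j$ cumulants agree. ∎

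## Appendix C. Proof of Theorem 3

We prescribe the value function and solve (7) for the claim tail. The main task is to show that the resulting claim density is nonnegative.

Write $w=v'$ and $U'(d)=(d+\zeta)^{\alpha-1}$, where $\zeta=0$ for the power utility and $\zeta=1$ for the logarithmic one. Now $\Lambda(x)=\lambda e^{-\xi x}$. With $M=\Lambda*dv$, equation (7) becomes
$$G(w)=\beta v+M,\qquad M'=\lambda w-\xi M. \tag{12}$$
The concave majorant argument in the next proof follows an idea of [1], which is used for dividends in a diffusion model in [13].

**Lemma 3.**

(i) *For large $x$ the function $w$ is smooth, and $w^{(k)}(x)\sim K(x^{\alpha-1})^{(k)}$ for every $k\ge0$.*

(ii) *We have $v\in C^1[0,\infty)$ and $w(0)\ge U'(\mu)$. The function $w$ is strictly decreasing and absolutely continuous. It is smooth wherever $w\notin\{U'(\mu),U'(0+)\}$.*

*Proof.* (i) For large $x$ we have $w=g(\beta v+M)$ with $g$ smooth. Hence $w$ is smooth there, and
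$$w'=\frac{\beta w+M'}{\mu+\zeta-w^{-1/(1-\alpha)}}. \tag{13}$$
The case $k=0$ is (8). Assume the assertion up to order $k$. For $m\le k$, integrating $(e^{\xi x}M^{(m)})'=\lambda e^{\xi x}w^{(m)}$ gives $M^{(m)}\sim\lambda w^{(m)}/\xi$. Hence $M^{(m+1)}=o(x^{\alpha-1-m})$.

Thus, as $T\to\infty$, we have $T^{1-\alpha}w(Tx)\to Kx^{\alpha-1}$ and $T^{1-\alpha}M'(Tx)\to0$ in $C^k[1,2]$. By (13), $T^{2-\alpha}w'(Tx)\to(\alpha-1)Kx^{\alpha-2}$ in $C^k[1,2]$. This is the assertion for order $k+1$.

(ii) Let $\bar v$ be the least concave majorant of $v$. Since $v$ is Lipschitz, so is $\bar v$, and $\bar v(0)=v(0)$. By (i), $v$ is eventually concave and $v(x)-xw(x)\to\infty$. The tangents at large $x$ therefore lie above $v$ everywhere, so $\bar v=v$ for large $x$.

Suppose that $\bar v-v$ has a positive maximum at $x_1$. Then $x_1$ lies in a bounded interval $(a,b)$ on which $\bar v$ is affine with slope $p>0$, and $\bar v=v$ at both endpoints. Lemma 1(ii) gives $\mathcal S\bar v\le\mathcal Sv\le G(p)$ at $a$ and $b$. The second equation in (12), applied to $\bar v$, shows that on $[a,b]$
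$$\mathcal S\bar v(x)=\beta px+C_1+C_2e^{-\xi x}. \tag{14}$$
This function is convex or increasing, so $\mathcal S\bar v(x_1)\le G(p)$. But $p$ is a subgradient of $v$ at $x_1$. Lemma 1(i) and (5) give $G(p)\le\mathcal Sv(x_1)<\mathcal S\bar v(x_1)$, a contradiction. So $v$ is concave.

By passing to limits, both one-sided derivatives of $v$ satisfy (7). If they differed at $x$, any number $p$ strictly between them would be a supergradient with $G(p)<\mathcal Sv(x)$, contrary to Lemma 1(ii). If $w(0)<U'(\mu)$, the same contradiction arises at $0$ with $p=U'(\mu)$.

The function in (14) is not constant, so (7) prevents $w$ from being constant on an interval. Local inversion of $G$ in (12) shows that $w$ is $C^1$ where $w\ne U'(\mu)$, and smooth where also $w\ne U'(0+)$. Finally, a continuous monotone function that is $C^1$ outside one point is absolutely continuous. ∎

Let $\mathbb H=\{s\in\mathbb C:\operatorname{Re}s\ge0,\ s\ne0\}$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $w_0(x)=\chi(x/L)w(x)$, with $L$ so large that $w$ is smooth on $(L/2,\infty)$.

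**Lemma 4.** *The function $V=v(0)+\hat w$ and all its derivatives extend continuously to $\mathbb H$, and $\inf_{\mathbb H}|V|>0$. As $|s|\to\infty$ in $\mathbb H$, for all $k,n\ge0$,*
$$\hat w_0^{(k)}(s)=O(|s|^{-1}),\qquad(\hat w-\hat w_0)^{(k)}(s)=O(|s|^{-n}). \tag{15}$$
*As $s\to0$ in $\mathbb H$, for all $k\ge1$,*
$$V^{(k)}(s)\sim(-1)^kK\Gamma(\alpha+k)s^{-\alpha-k},\qquad V(s)\sim\begin{cases}K\Gamma(\alpha)s^{-\alpha},&\alpha>0,\\K\ln(1/|s|),&\alpha=0.\end{cases} \tag{16}$$

*Proof.* The function $x^kw_0$ is absolutely continuous with compact support. The function $x^k(w-w_0)$ is smooth, vanishes near $0$, and has integrable derivatives of all orders above $k$. Integration by parts gives the extension and (15).

For $k\ge1$ put $r(x)=x^k(w(x)-Kx^{\alpha-1})$. Then
$$(-1)^kV^{(k)}(s)=K\Gamma(\alpha+k)s^{-\alpha-k}+\hat r(s).$$
By Lemma 3(i), $\chi(|s|x)r(x)$ has $L^1$ norm $o(|s|^{-\alpha-k})$, and the derivative of order $k+1$ of $(1-\chi(|s|x))r(x)$ has $L^1$ norm $o(|s|^{1-\alpha})$. Integrating the second piece by parts $k+1$ times gives $\hat r(s)=o(|s|^{-\alpha-k})$. The formula for $V$ follows by integrating $V'$ along rays.

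Finally, $w$ decreases to zero, so on $\mathbb H$
$$\operatorname{Re}\big(sV(s)\big)=v(0)\operatorname{Re}s+\int_0^\infty(1-\operatorname{Re}e^{-sx})\,|w'(x)|\,dx>0.$$
Thus $V$ has no zero. Since $|V|\to\infty$ at $0$ and $V\to v(0)$ at infinity, $\inf_{\mathbb H}|V|>0$. ∎

**Lemma 5.** *Let $j\ge1$ be an integer and*
$$Q(s)=\frac{s^jA(s)}{V(s)+B(s)}+E(s),$$
*where $A,B,E$ are analytic for $\operatorname{Re}s>-\xi$ and real on the real axis. Assume that $A(0)\ne0$, that $\inf_{\mathbb H}|V+B|>0$, and that $Q^{(k)}(s)=O(|s|^{-2})$ on $\mathbb H\cap\{|s|\ge1\}$ for every $k\ge0$. Then $Q=\hat q$ for a bounded continuous real function $q$, and*
$$q(x)\sim(-1)^{j+1}A(0)\,\kappa\,(1+\alpha)\cdots(j+\alpha)\,x^{-j-1-\alpha}\ell(x),\qquad x\to\infty. \tag{17}$$
*The bound on $q$ and the relation (17) are uniform over any family in which $A(0)$ is fixed, $A,B,E$ are locally uniformly bounded, and the assumed bounds are uniform.*

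*Proof.* Put $W=1/(V+B)$. For $k\ge1$, the derivative $W^{(k)}$ is a linear combination of terms $W^{m+1}\prod_{l=1}^m(V+B)^{(k_l)}$, with $k_l\ge1$ and $\sum k_l=k$. Insert (16), noting that only the term with $m=1$ contributes to leading order when $\alpha=0$. As $s\to0$ we obtain $W\to0$ and
$$W^{(k)}(s)\sim\kappa\,\Gamma(1-\alpha)\,(s^{\alpha-1})^{(k-1)}\,\ell(1/|s|).$$
By the Leibniz rule, $Q,\dots,Q^{(j)}$ are continuous at $0$, and
$$Q^{(j+1)}(s)\sim b\,s^{\alpha-1}\ell(1/|s|),\qquad Q^{(j+2)}(s)=O\big(|s|^{\alpha-2}\ell(1/|s|)\big), \tag{18}$$
where $b=A(0)\kappa\Gamma(1-\alpha)(1+\alpha)\cdots(j+\alpha)$. To identify the last product, note that the Leibniz sum is a polynomial in $\alpha$. It can be evaluated for $\alpha>0$ on the function $W=s^\alpha/\alpha$.

Define
$$q(x)=\frac1{2\pi}\int_{\mathbb R}e^{itx}Q(it)\,dt.$$
This function is real, bounded and continuous. Closing the contour in the right half-plane shows that $q=0$ on $(-\infty,0]$, and Cauchy's formula gives $\hat q=Q$.

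By (18), $Q^{(j+1)}$ is integrable on the imaginary axis, also when $\alpha=0$. Integrate by parts $j+1$ times, and subtract the resulting formula at $-x$ from the one at $x>0$. This gives
$$(-x)^{j+1}q(x)=-\frac2\pi\int_0^\infty\sin(tx)\operatorname{Im}Q^{(j+1)}(it)\,dt=\frac{2\ell(x)}{\pi x^\alpha}\int_0^\infty h_x(u)\sin u\,du,$$
where $h_x(u)=-x^{\alpha-1}\ell(x)^{-1}\operatorname{Im}Q^{(j+1)}(iu/x)$.

As $x\to\infty$, (18) gives $h_x(u)\to b\cos(\pi\alpha/2)\,u^{\alpha-1}$. Since $\ell(x/u)/\ell(x)\le(1+\ln^+u)^2$, we also have
$$|h_x(u)|+u|h_x'(u)|\le Cu^{\alpha-1}(1+\ln^+u)^2\quad(0<u\le x),\qquad\int_x^\infty|h_x'|\le\frac{Cx^{\alpha-1}}{\ell(x)}.$$
Dominated convergence applies to $h_x(u)\sin u$ on each interval $(0,T)$. After one integration by parts, the integral over $(T,\infty)$ is bounded by $|h_x(T)|+\int_T^\infty|h_x'|$. This tends to zero when $x\to\infty$ and then $T\to\infty$. The identity
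$$\frac2\pi\cos\frac{\pi\alpha}2\int_0^\infty u^{\alpha-1}\sin u\,du=\frac1{\Gamma(1-\alpha)},\qquad0\le\alpha<1,$$
now yields (17).

All the estimates depend only on $A(0)$, the assumed bounds, and bounds for finitely many derivatives of $A,B,E$ on the closed unit half-disc. This proves the uniformity. ∎

**Proof of part (a).** Write $v_0=v(0)$, and put
$$\rho_0=\frac{w_0}{v_0}-\frac{w_0*w_0}{v_0^2},\qquad Q=s\Big(\hat\rho_0-\frac{\hat w}V\Big)=\frac{v_0s}V+s(\hat\rho_0-1).$$
We have
$$\frac{\hat w}V=\frac{\hat w}{v_0}-\frac{\hat w^2}{v_0^2}+\frac{\hat w^3}{v_0^2V},$$
so by (15) the function $Q$ and all its derivatives are $O(|s|^{-2})$ at infinity. Lemma 5 applies with $j=1$, $A=v_0$ and $B=0$. Define
$$\rho(x)=\rho_0(x)+\int_x^\infty q(y)\,dy.$$
Since $Q(0)=0$, we get $\hat\rho=\hat\rho_0-Q/s=\hat w/V$. Together with (17), this gives
$$\rho*dv=w,\qquad\rho(0)=\frac{w(0)}{v_0},\qquad\int_0^\infty\rho=1,\qquad\rho(x)\sim\kappa v_0x^{-1-\alpha}\ell(x). \tag{19}$$

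The function $\rho$ is absolutely continuous. Moreover $-\rho'=q-\rho_0'$ is bounded below, because $q$ is bounded, $w_0$ is nonincreasing, and $(w_0*w_0)'=w_0(0)w_0+w_0'*w_0$ is bounded. Since $\rho_0$ has compact support, (17) shows that $-\rho'>0$ outside a bounded interval. On that interval $-\Lambda'=\lambda\xi e^{-\xi x}$ is bounded away from zero.

Hence, for small $\delta>0$, the function $\tilde\Lambda=\Lambda+\delta\rho$ decreases to zero. It defines a company with premium rate $\mu+\delta$, intensity $\tilde\lambda=\tilde\Lambda(0)$ and claim distribution $\tilde F=1-\tilde\Lambda/\tilde\lambda$. By (19), this company has the stated intensity, mean profit and tail. Its HJB equation is solved by $v$:
$$\tilde G(w)=G(w)+\delta w=\mathcal Sv+\delta\,\rho*dv=\tilde{\mathcal S}v.$$
Also $w(0)\ge U'(\mu)>U'(\mu+\delta)$, and $v\sim\tilde v$ by (8). Corollary 1 gives $\tilde v=v$. ∎

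For part (b) we perturb $v$ below $x_0$. By Lemma 3 there is an open interval $J$, with closure in $(0,x_0)$, on whose closure $w$ is smooth, $w'<0$ and $w\notin\{U'(\mu),U'(0+)\}$. For $\phi\in C_c^\infty(J)$ with $\|\phi'\|_\infty$ small, put
$$n_\phi=G(w+\phi')-\mathcal S(v+\phi)=G(w+\phi')-G(w)-\beta\phi-\Lambda*\phi'.$$
The linearization of $\phi\mapsto n_\phi$ at zero is $\mathcal L\phi=(\mu-c^*)\phi'-\beta\phi-\Lambda*\phi'$.

**Lemma 6.** *The map $\phi\mapsto\big(\int_0^\infty x^k\mathcal L\phi(x)\,dx\big)_{0\le k<j}$ sends $C_c^\infty(J)$ onto $\mathbb R^j$.*

*Proof.* Otherwise there is a nonzero polynomial $P$, of degree $m$ say, with $\int P\,\mathcal L\phi=0$ for all $\phi$. Integration by parts gives
$$\big((c^*-\mu)P\big)'(x)=\beta P(x)-\int_0^\infty P'(x+y)\Lambda(y)\,dy,\qquad x\in J.$$
The right side is a polynomial. So $c^*$ agrees on $J$ with a rational function $c$ satisfying $c(x)\sim\beta x/(m+1)$ at infinity. In particular $c^*$ does not vanish identically on $J$, and hence $w=(c+\zeta)^{\alpha-1}$ there.

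Define the rational functions
$$y=\frac{(\alpha-1)c'}{c+\zeta},\qquad z=(\mu-c)y-\beta.$$
On $J$ we have $y=w'/w$, and the first equation in (12) gives $M'=zw$. Differentiating the second equation gives
$$z'+zy=\lambda y-\xi z. \tag{20}$$
Both sides are rational, so (20) holds identically.

As $x\to\infty$, we have $y\to0$, $z'\to0$ and $z\to\beta(1-\alpha)/(m+1)-\beta$. By (20) the last limit is zero, which forces $\alpha=0$ and $m=0$. In that case $c'=\beta$, so $y=-\beta/(c+1)$ and $z=-\beta(\mu+1)/(c+1)$. The left side of (20) is then $2\beta^2(\mu+1)/(c+1)^2$, while the right side is a constant multiple of $1/(c+1)$. This is a contradiction. ∎

**Proof of part (b).** Choose a $j$-dimensional subspace of $C_c^\infty(J)$ on which the map of Lemma 6 is bijective. By the inverse function theorem, for each small $\varepsilon>0$ this subspace contains a function $\phi$ of norm $O(\varepsilon)$ such that $n=n_\phi$ satisfies
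$$\int_0^\infty x^kn(x)\,dx=0\quad(0\le k\le j-2),\qquad\int_0^\infty x^{j-1}n(x)\,dx=-\varepsilon.$$
The function $n$ is smooth, vanishes to the left of $J$, and is a multiple of $e^{-\xi x}$ to the right of $J$. Hence $|n^{(k)}(x)|\le C_k\varepsilon e^{-\xi x}$ for every $k$. It follows that $\hat n/\varepsilon$ and its derivatives decrease faster than any power on $\mathbb H$, uniformly in $\varepsilon$.

Put
$$B=\widehat{\phi'},\qquad A(s)=-\frac{\hat n(s)}{\varepsilon s^{j-1}},\qquad Q_\varepsilon=\frac{s^jA}{V+B}.$$
By the moment conditions, $A$ is analytic for $\operatorname{Re}s>-\xi$ and $A(0)=(-1)^{j+1}/(j-1)!$. Both $A$ and $B$ are locally bounded uniformly in $\varepsilon$. On $\mathbb H$, the function $B$ and each of its derivatives are $O(\varepsilon)$. Lemma 4 therefore bounds $|V+B|$ from below, and Lemma 5 applies uniformly in small $\varepsilon$.

We obtain $Q_\varepsilon=\hat q_\varepsilon$, where the functions $q_\varepsilon$ are uniformly bounded and
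$$q_\varepsilon(x)\sim C'x^{-j-1-\alpha}\ell(x),\qquad C'>0,$$
uniformly in $\varepsilon$. In particular, $q_\varepsilon>0$ outside a bounded interval that does not depend on $\varepsilon$. Therefore
$$\tilde f(x)=\xi e^{-\xi x}+\frac\varepsilon\lambda q_\varepsilon(x)$$
is positive for small $\varepsilon$.

The function $x^jq_\varepsilon$ is integrable and $Q_\varepsilon(s)=o(s^j)$, so $\int x^kq_\varepsilon=0$ for $0\le k\le j$. Thus $\tilde f$ is a probability density with the same first $j$ moments as $F$. Its distribution function $\tilde F$ has the required tail and lies within $O(\varepsilon)$ of $F$ in total variation.

For the company $(\mu,\lambda,\tilde F)$ we have $\tilde\Lambda=\Lambda+\Delta$, where $\Delta(x)=\varepsilon\int_x^\infty q_\varepsilon$. Its transform is $\hat\Delta=-\varepsilon Q_\varepsilon/s=\hat n/(V+B)$. With $u=v+\phi$, this says that $\Delta*du=n$. Hence
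$$\tilde{\mathcal S}u=\mathcal Su+n=G(u').$$
Moreover $u'>0$, $u'(0)=w(0)\ge U'(\mu)$, and $u\sim\tilde v$ by (8). Corollary 1 gives $\tilde v=v+\phi$, which equals $v$ on a neighbourhood of $[x_0,\infty)$. ∎

**Proof of the last assertion.** Each value function above is $C^1$ and concave. In part (b) this holds for small $\varepsilon$ because $w'<0$ on the closure of $J$. So, for each company, $c^*$ is continuous and nondecreasing, and $c^*(0)$ does not exceed the premium rate.

Between claims, the reserve under $d_t=c^*(X_t)$ therefore follows a differential equation with a unique forward solution in $[0,\infty)$. Dynkin's formula and (7) give
$$v(x)=\mathbb E_x\int_0^{t\wedge\tau}e^{-\beta s}U(c^*(X_s))\,ds+e^{-\beta t}\,\mathbb E_x[v(X_t);\,t<\tau].$$
The last term is at most $e^{-\beta t}v(x+\mu t)$, which tends to zero as $t\to\infty$. Hence the strategy is optimal. ∎
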